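# Sharp Worst-Case Acceleration of Normalized Gradient Descent by Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

On a loss with one sharp and one flat direction, normalized gradient descent oscillates at large learning rates, and its speed along the flat direction saturates. Momentum is known to raise this speed from every starting point. The known guarantee, however, vanishes when the learning rate grows or the momentum coefficient $\beta$ tends to one, while the period-two picture of the Edge of Stability suggests a speedup of $(1+\beta)/(1-\beta)$. We study the best speedup factor that holds for all starting points and learning rates. It is at least $1+\beta/6$ for every $\beta$. It equals $(1+\beta)/(1-\beta)$ for small $\beta$, and it is asymptotic to $\frac16\log\frac1{1-\beta}$ as $\beta\to1$. We also show that oscillations die out from every starting point up to rescaled sharpness $(\lambda_*+o(1))/\sqrt{1-\beta}$, with an explicit and sharp constant $\lambda_*\approx5.97$. Just beyond this threshold the worst-case speed collapses, although the valley floor is still locally stable.

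## 1. Introduction

Full-batch training often runs at the Edge of Stability, where the iterates oscillate in sharp directions and advance slowly in flat ones [3]. A normalized optimizer must divide a step of fixed length between these two motions. A recent paper [1] proposed that momentum improves this division by averaging out the oscillation before the step is normalized. Its main theorem shows, on a quadratic loss with a linear component, that normalized gradient descent with momentum (`NormGD-M`) is strictly faster than the plain method (`NormGD`).

That theorem leaves the size of the effect open. At rescaled sharpness $\rho>2$, the speedup factor it certifies is less than $1+\beta(1-\beta)^3/(32\rho^2)$. On a period-two orbit the factor is $(1+\beta)/(1-\beta)$. Itin [7] proved that this orbit is locally stable, but observed numerically that many trajectories end elsewhere. We therefore ask:

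*How much acceleration does momentum guarantee when nothing is assumed about the form of the oscillation?*

For large momentum, the answer is set by oscillations whose period has order $(1-\beta)^{-1/2}$. They fit well inside the averaging window of the momentum buffer, yet they reduce the speedup to a logarithm.

**Contributions.** Theorem 1 strengthens the main theorem of [1], for the same loss, algorithm and initialization, in three ways. It gives a larger speedup factor at every $\rho>2$ and $\beta\in(0,1)$, independent of $\rho$. It determines the optimal such factor exactly for $\beta\le1/32$ and asymptotically as $\beta\to1$. Finally, it locates the threshold for global convergence to the valley floor as $\beta\to1$ and gives the worst-case speed beyond it. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2. What limits momentum acceleration

Let $f(x,y)=Lx^2/2-by$ with $L,b>0$. For $\eta>0$ and $\beta\in(0,1)$, `NormGD-M` starts from $m_0=0$ and iterates

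$$m_{t+1}=\beta m_t+(1-\beta)\nabla f(x_t,y_t),\qquad (x_{t+1},y_{t+1})=(x_t,y_t)-\eta\,\frac{m_{t+1}}{\|m_{t+1}\|_2}.$$

As in [1], put $\rho=\eta L/b$, $z_t=Lx_t/b$ and $m_t=b(p_t,-q_t)$. Once $q_t$ has settled at $1$, the flat step is $\eta/\sqrt{1+p_t^2}$, and the sharp momentum $p_t$ follows the heavy-ball method on the function $\sqrt{1+p^2}$. We first describe informally the two effects behind the result.

**Mechanism 1: discrete time sustains long swings.** When $\beta$ is close to one and the amplitude is large, $p_t$ moves along parabolic arcs of alternating sign, which we call swings. Friction makes the swing after one of length $k$ shorter by about $(1-\beta)k^2/3$ steps. On the other hand, the restoring force changes sign only at integer times, and this can add up to two steps. Swings can therefore persist up to length $k\approx\sqrt{6/(1-\beta)}$. The second effect is strong only if $p_t$ crosses zero quickly, which requires $\rho\sqrt{1-\beta}$ to be large enough.

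**Mechanism 2: progress concentrates near sign changes.** At step $j$ of a swing, $|p_t|\approx(1-\beta)\rho\,j(k-j)/2$. The flat steps thus form a harmonic sum, with average about $4\eta\log k/((1-\beta)\rho k^2)$. For the longest swings this is $\frac{\eta}{3\rho}\log\frac1{1-\beta}$.

### 2.1. Main result: quadratic loss with a linear component

**Baseline.** For $\rho>2$ and $z_0$ outside a countable set $\mathcal E_\rho$, the flat speed of `NormGD` tends to $2\eta/\rho=2b/L$ [1, Theorem 6]. Define the worst-case normalized speed of `NormGD-M` and its guaranteed speedup factor by

$$S(\rho,\beta)=\inf_{z_0\in\mathbb R}\ \liminf_{N\to\infty}\frac{y_N-y_0}{\eta N},$$

$$\Gamma(\beta)=\sup\Big\{g:\ S(\rho,\beta)\ge\min\{1,2g/\rho\}\text{ for all }\rho>0\Big\}.$$

If $\rho>2$ and the two methods start from a common point with $z_0\notin\mathcal E_\rho$, then

$$\liminf_{N\to\infty}\frac{y_N^{\rm M}-y_N^{\rm G}}N\ \ge\ \eta\min\Big\{1,\frac{2\Gamma(\beta)}\rho\Big\}-\frac{2b}L. \tag{1}$$

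Theorem 1 of [1] is (1) with $\Gamma(\beta)$ replaced by a factor $1/\kappa_{\rho,\beta}<1+\beta(1-\beta)^3/(32\rho^2)$.

**The threshold constant.** Let $K_1$ be the modified Bessel function of the second kind. For $w>0$ define

$$M(w,\theta)=\frac4w\sum_{n\ge1}K_1\Big(\frac{2\pi n}w\Big)\sin(2\pi n\theta),\qquad \bar M(w)=\max_\theta M(w,\theta),\qquad \lambda_*^2=\min_{w>0}\frac{2w^2}{3\bar M(w)}.$$

The quantity $2M(w,\theta)$ is the number of steps gained when $p_t$ crosses zero with slope $w$ at a time congruent to $\theta$ modulo $1$. Evaluating the series gives $\lambda_*\approx5.97$; the proofs do not use this value. For $\lambda\ge\lambda_*$, let $w_\lambda$ be the largest solution of $2w^2=3\lambda^2\bar M(w)$.

**Theorem 1 (Sharp acceleration of `NormGD-M`).**

*(i) For every $\beta\in(0,1)$,*
$$1+\frac\beta6\le\Gamma(\beta)\le\frac{1+\beta}{1-\beta}.$$
*The upper bound is an equality for $\beta\le1/32$ and is strict for $\beta>2-\sqrt3$.*

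*(ii) As $\beta\to1$,*
$$\Gamma(\beta)=\Big(\frac16+o(1)\Big)\log\frac1{1-\beta}.$$

*(iii) Fix $\lambda<\lambda_*$. For all $\beta$ close enough to $1$ and all $\rho\le\lambda/\sqrt{1-\beta}$, every trajectory satisfies $x_t\to0$, and $S(\rho,\beta)=1$.*

*(iv) Fix $\lambda>\lambda_*$, put $\rho=\lambda/\sqrt{1-\beta}$, and let $\beta\to1$. Then $S(\rho,\beta)=\Theta\big(\rho^{-1}\log\frac1{1-\beta}\big)$, which tends to $0$. For all but countably many such $\lambda$,*
$$S(\rho,\beta)=\frac{1+o(1)}{3\bar M(w_\lambda)\,\rho}\,\log\frac1{1-\beta}.$$

By (i) and (ii), $\Gamma(\beta)-1$ lies between two absolute positive multiples of $\log\frac1{1-\beta}$ on all of $(0,1)$. The gap to the period-two prediction is already large at common momentum values: Proposition 11 gives $\Gamma(0.9)<2.6$, against the predicted $19$. The upper bounds in (i) and (ii) come from intervals of starting points, so discarding a null set does not change them.

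Parts (iii) and (iv) show that global stability ends at $\rho\sim\lambda_*/\sqrt{1-\beta}$. Local stability lasts much longer, until $\rho^\star=2(1+\beta)/(1-\beta)$ [1, Theorem 9].

## 3. Conclusion

On the quadratic-linear model, the speedup that momentum guarantees is unbounded, but it grows only like $\frac16\log\frac1{1-\beta}$. The period-two calculation gives the exact worst case for small momentum and overestimates it once longer cycles become slower. We have not determined whether it remains exact for $1/32<\beta\le2-\sqrt3$. Our results concern the worst starting point and a single sharp direction, and they do not describe the speed from a typical start.

## Appendix A. Related work

**Normalized momentum at the Edge of Stability.** The model, its scaling, the scalar recurrence for $p_t$ and the averaged identities (5) below are due to [1]. The limiting system with $q_t\equiv1$ is the relativistic case of Itin's reduced model [7]. For $\rho>\rho^\star$, that paper proves local stability of the period-two orbit, on which the step is scaled by $\rho^\star/\rho$. It also reports period-four and longer attractors in simulations. Our bounds cover all trajectories and quantify the cost of long cycles. For unnormalized descent in a river valley, Lu et al. [10] show that momentum enlarges the admissible learning rate by about $(1+\beta)/(1-\beta)$.

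**Cycles of momentum methods.** The heavy-ball method can cycle on suitably constructed convex functions [4, 5, 8], even from an interval of zero-velocity starts [9]. Here the function is prescribed, and we need the speed along the oscillation as well as its existence. The cycles in Proposition 11 perturb symmetric oscillations of a relay system, a classical subject in control; see [14] for a recent discrete-time treatment.

**Energy and shooting methods.** The energy $B_t$ in Lemma 3 is of the kind used for Hamiltonian descent and Lion [2, 11]. Lemma 6 rests on the principle that a symmetric discretization nearly conserves a modified energy [6], which was applied to momentum methods in [12, 13]. Proposition 10 is a shooting argument in the manner of Ważewski [15].

## Appendix B. Analysis of `NormGD-M` on the quadratic model

### B.1. Scaled dynamics and stationary laws

Throughout, write

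$$\varepsilon=1-\beta,\qquad\delta=\sqrt\varepsilon,\qquad\alpha=\varepsilon\rho,\qquad\lambda=\rho\delta,\qquad\varphi(p)=\frac p{\sqrt{1+p^2}},$$

so that $\lambda^2=\alpha^2/\varepsilon$. For $t\ge1$ put $F_t=\sqrt{p_t^2+q_t^2}$, $\phi_t=p_t/F_t$ and $\psi_t=q_t/F_t$. The algorithm becomes

$$q_t=1-\beta^t,\qquad p_{t+1}=\beta p_t+\varepsilon z_t,\qquad z_t=z_{t-1}-\rho\phi_t,\qquad y_t-y_{t-1}=\eta\psi_t,$$

with $p_0=0$. Setting $v_t=p_{t+1}-p_t$ and $\zeta_t=\varepsilon z_t=p_{t+1}-\beta p_t$ gives

$$v_t=\beta v_{t-1}-\alpha\phi_t,\qquad\zeta_t=\zeta_{t-1}-\alpha\phi_t,\qquad\zeta_{t-1}=\beta v_{t-1}+\varepsilon p_t. \tag{2}$$

We use two results of [1]. Every trajectory has bounded $(z_t,p_t)$ (Theorem 11 there). The equilibrium $(z,p,q)=(0,0,1)$ is locally asymptotically stable when $\rho<\rho^\star$ (Theorem 9 there).

The *limit system* is (2) with $q_t\equiv1$. It acts on $(p_t,v_t)$ as a homeomorphism of the plane. An *oscillating law* is a compactly supported ergodic invariant probability measure of this map, other than the point mass at the origin. Every point of its support lies on a two-sided orbit within the support. For such a law, define

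$$s=\mathbb E\psi_t,\qquad\Phi=\mathbb E\phi_t^2>0,\qquad C=\mathbb E[p_t\phi_t],\qquad V=\mathbb Ev_t^2,\qquad W=\max_{\rm support}|v|.$$

**Lemma 2 (Reduction to oscillating laws).** *We have $S(\rho,\beta)\ge\min\{1,\inf s\}$, where the infimum runs over oscillating laws. If there is no oscillating law and $\rho<\rho^\star$, then $x_t\to0$ on every trajectory.*

**Proof of Lemma 2.** The states $(p_t,v_t,q_t)$, $t\ge1$, form a bounded orbit of a continuous map, with $q_t\ge\varepsilon$ and $q_t\to1$. Choose times $N$ that realize the lower limit of $N^{-1}\sum_{t\le N}\psi_t$ and along which the empirical measures converge weakly. The limit is a compactly supported invariant measure of the limit system. Each of its ergodic components is either an oscillating law or the point mass at the origin, where $\psi=1$. This proves the bound.

If no oscillating law exists, the limit is the point mass at the origin. The trajectory then visits every neighborhood of the equilibrium, and local stability gives convergence. ∎

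### B.2. Speed bounds at fixed momentum

We begin with two energies, whose sum controls the size of any oscillation. On an orbit of the limit system, set

$$D_t:=\phi_tv_{t-1}-(F_t-F_{t-1})=F_{t-1}(1-\phi_t\phi_{t-1}-\psi_t\psi_{t-1})\ \ge\ \tfrac12F_{t-1}(\phi_t-\phi_{t-1})^2. \tag{3}$$

The equality uses $p_t\phi_t=F_t-\psi_t$. The inequality holds because the vectors $(\phi_t,\psi_t)$ have unit length. Let $J=\mathbb ED_t=\mathbb E[\phi_tv_{t-1}]\ge0$.

**Lemma 3 (Energy bound and averaged identities).** *On the support of an oscillating law,*

$$v_t^2+\zeta_t^2+4\alpha\beta(F_t-1)\le4\lambda^2. \tag{4}$$

*Moreover,*

$$\alpha^2\Phi=(1-\beta^2)V+2\alpha\beta J,\qquad\alpha\Phi=2\varepsilon C+2\beta J. \tag{5}$$

**Proof of Lemma 3.** Let $A_t=v_t^2+2\alpha\beta(F_t-1)$ and $B_t=\zeta_t^2+2\alpha\beta(F_t-1)$. Squaring the recursions in (2) gives

$$\begin{aligned}A_t-A_{t-1}&=\alpha^2\phi_t^2-(1-\beta^2)v_{t-1}^2-2\alpha\beta D_t,\\ B_t-B_{t-1}&=\alpha^2\phi_t^2-2\alpha\varepsilon\,p_t\phi_t-2\alpha\beta D_t.\end{aligned}$$

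Taking expectations yields (5).

Now consider a point of the support that maximizes $A_t+B_t$, and put $r=|v_{t-1}|$. The two increments have nonnegative sum, so

$$(1+\beta)r^2+2\alpha p_t\phi_t\le2\lambda^2\phi_t^2.$$

Since $p_t\phi_t=F_t\phi_t^2$, either $\phi_t=0$ or $F_t\le\rho$. Hence both $v_t$ and $\zeta_t=\beta v_{t-1}+(\varepsilon F_t-\alpha)\phi_t$ have absolute value at most $\beta r+\alpha$. Using $F_t-1\le p_t\phi_t$, we obtain

$$\tfrac12(A_t+B_t)\le(\beta r+\alpha)^2+\beta\big(2\lambda^2-(1+\beta)r^2\big)\le(1+\beta)\alpha^2+2\beta\lambda^2=(2-\varepsilon^2)\lambda^2.$$

This implies (4). ∎

**Proposition 4 (A gain independent of the learning rate).** *Every oscillating law satisfies $\rho s\ge2(1+\beta/6)$. In particular, none exists for $\rho\le2$.*

**Proof of Proposition 4.** As functions of $|p_t|$, the quantity $\psi_t$ decreases and $p_t\phi_t$ increases. Chebyshev's association inequality therefore gives $\Phi=\mathbb E[\psi_t\,p_t\phi_t]\le sC$. By the second identity in (5),

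$$\frac{\rho s}2\ge1+\beta\,\Xi,\qquad\text{where }\ \Xi=\frac{sJ}{\varepsilon\Phi}.$$

We bound $\Xi$ in two ways. Put $d_t=\phi_{t+1}-\phi_t$. Stationarity, (2) and (3) give

$$\mathbb E[v_td_t]=\alpha\Phi+\varepsilon J,\qquad\mathbb E[\zeta_td_t]=\alpha\Phi,\qquad\mathbb Ed_t^2\le\mathbb E[F_td_t^2]\le2J.$$

The first identity in (5) gives $V\le\alpha^2\Phi/\varepsilon$. By Cauchy–Schwarz, $\alpha^2\Phi^2\le2VJ\le2\alpha^2\Phi J/\varepsilon$, so $\Xi\ge s/2$.

Next, (4) gives $(v_t+\zeta_t)^2/4\le2\lambda^2$. Therefore

$$\alpha^2\Phi^2\le2\lambda^2(\mathbb E|d_t|)^2\le2\lambda^2\,\mathbb E[1/F_t]\,\mathbb E[F_td_t^2]\le4\lambda^2sJ.$$

Thus $\Xi\ge\Phi/4\ge(1-s)/4$, because $\Phi=1-\mathbb E\psi_t^2$. Together the two bounds give $6\Xi\ge1$. ∎

For small momentum we can reach the period-two value. The idea is that a smaller average flat step would make the sharp dynamics contract.

**Proposition 5 (The period-two speed is minimal for small momentum).** *If $\beta\le1/32$, every oscillating law satisfies $\rho s\ge\rho^\star$.*

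**Proof of Proposition 5.** We first show that $\rho\psi_t\ge1$ on the support. Let $P$ be the maximum of $|p|$ there, and let $a=\alpha/\sqrt{1+P^2}$. We need $a\ge\varepsilon$, so we may assume $a<1$.

Since $|\alpha\phi_t|\le aP$, (2) gives $W\le aP/\varepsilon$. Also $|p-\alpha\varphi(p)|\le\max\{a,1-a\}P$ for $|p|\le P$. The identity $p_{t+1}=p_t-\alpha\phi_t+\beta v_{t-1}$ now yields

$$1\le\max\{a,1-a\}+\beta a/\varepsilon.$$

Because $\beta<\varepsilon$, the maximum cannot be $1-a$. Hence $1\le a/\varepsilon$, as required.

Put $\omega_t=\rho\psi_t-\rho^\star$, so that $\omega_t\ge-35/31>-1.13$. The sequence $\tilde p_t=(-1)^tp_t$ satisfies $\tilde p_{t+1}=(1+\beta+\varepsilon\omega_t)\tilde p_t-\beta\tilde p_{t-1}$. In the coordinates $\xi_t=\big(\tilde p_t-\beta\tilde p_{t-1},\ \sqrt\beta(\tilde p_t-\tilde p_{t-1})\big)^\top$, this reads

$$\xi_{t+1}=T(\omega_t)\xi_t,\qquad T(\omega)=\begin{pmatrix}1+\omega&-\omega\sqrt\beta\\ \omega\sqrt\beta&\beta(1-\omega)\end{pmatrix},\qquad\det T(\omega)=\beta.$$

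The function

$$\frac{e^{2\omega}-(1+\omega)^2}{\omega^2}=4\int_0^1(1-r)e^{2\omega r}\,dr-1$$

is increasing, and at $\omega=-1.13$ it exceeds $0.068>2\beta+\beta^2$. So for $\omega\ge-1.13$,

$$\|T(\omega)\|_F^2=(1+\omega)^2+(2\beta+\beta^2)\omega^2+\beta^2(1-2\omega)\le e^{2\omega}+\beta^2e^{-2\omega}.$$

The left side equals $\sigma^2+\beta^2/\sigma^2$, where $\sigma\ge\sqrt\beta$ is the largest singular value. The map $r\mapsto r+\beta^2/r$ increases for $r\ge\beta$, and $e^{2\omega}>\beta$. Hence $\sigma\le e^\omega$, and $\|\xi_N\|\le\|\xi_0\|\exp\sum_{t<N}\omega_t$.

If $\mathbb E\omega_t<0$, the ergodic theorem would give $p_t\to0$ almost surely, contradicting $\Phi>0$. Thus $\rho s-\rho^\star=\mathbb E\omega_t\ge0$. ∎

### B.3. Small oscillations cannot persist

The next lemma shows that friction dominates the discretization error when $p_t$ varies slowly.

**Lemma 6 (Minimal size of an oscillation).** *There is an absolute constant $c_0>0$ such that every oscillating law with $\alpha\le1/2$ and $W\le1$ satisfies $\lambda^2(W+\sqrt\alpha)\ge c_0$.*

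**Proof of Lemma 6.** Constants implied by $\lesssim$ are absolute. Proposition 4 gives $\varepsilon\le\alpha$. From (5) we have $(1+\beta)V=2\alpha C$, and $C\ge\Phi$. Consequently

$$0<\alpha\Phi\le V,\qquad|v_t-v_{t-1}|\le\alpha(|\phi_t|+|v_{t-1}|)\le2\alpha. \tag{6}$$

The derivative $\varphi'(p)=(1+p^2)^{-3/2}$ changes by a bounded factor on intervals of bounded length. Since $W\le1$, stationarity and (6) give

$$\mathbb E[\psi_t^3v_t^4]\lesssim\mathbb E[v_t^3(\phi_{t+1}-\phi_t)]=\mathbb E[\phi_t(v_{t-1}^3-v_t^3)]\lesssim\alpha V. \tag{7}$$

*Friction.* Let $\bar v_t=(v_t+v_{t-1})/2$, and let $\mathsf D$ be the five-point difference operator

$$\mathsf Dp_t=\tfrac23(p_{t+1}-p_{t-1})-\tfrac1{12}(p_{t+2}-p_{t-2})=\bar v_t-\tfrac16(\bar v_{t+1}-2\bar v_t+\bar v_{t-1}).$$

It differentiates polynomials of degree at most four exactly. Write the first equation of (2) as

$$\tfrac{1+\beta}2(v_t-v_{t-1})+\varepsilon\bar v_t=-\alpha\phi_t,$$

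multiply by $\mathsf Dp_t$, and take expectations. The first term vanishes because the autocovariance of $p_t$ is even. By (6),

$$\mathbb E[\bar v_t\,\mathsf Dp_t]\ge\mathbb E\bar v_t^2=V-\tfrac14\mathbb E(v_t-v_{t-1})^2\ge V/2.$$

Therefore

$$\varepsilon V/2\le\alpha\,\big|\mathbb E[\phi_t\,\mathsf Dp_t]\big|. \tag{8}$$

*Discretization error.* Let $Q$ be the polynomial of degree at most four with $Q(j)=p_{t+j}$ for $|j|\le2$. Put $r=\max_{-2\le j\le1}|v_{t+j}|$ and $a=\alpha(|\phi_t|+r)\le2\alpha$. On $[-2,2]$, each derivative of $Q$ is bounded by a constant times the largest finite difference of the same order. Differencing $v_t-v_{t-1}=-\varepsilon v_{t-1}-\alpha\phi_t$ up to twice thus gives

$$|Q'|\lesssim r,\qquad|Q''|\lesssim a,\qquad|Q'''|\lesssim\alpha r,\qquad|Q''''|\lesssim\alpha(r^2+a).$$

The derivatives of $\sqrt{1+p^2}$ of orders two through five are $O((1+p^2)^{-3/2})$. Since $Q^{(5)}=0$, the chain rule shows that $g=\sqrt{1+Q^2}$ satisfies

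$$\max_{[-2,2]}|g^{(5)}|\lesssim\psi_t^3\,(r^5+\alpha r^3+\alpha ra).$$

We have $g'(0)=\phi_t\,\mathsf Dp_t$. Taylor's theorem gives $|\mathsf DF_t-g'(0)|\lesssim\max|g^{(5)}|$, and $\mathbb E[\mathsf DF_t]=0$ by stationarity. Using (6) and (7), we conclude that

$$\big|\mathbb E[\phi_t\,\mathsf Dp_t]\big|\lesssim\alpha WV+\alpha^2\big(\sqrt{V\Phi}+V\big)\lesssim\alpha V(W+\sqrt\alpha).$$

Substitute this in (8) and divide by $\varepsilon V$. ∎

### B.4. Dynamics of long swings

We now make the two mechanisms of Section 2 precise. First we collect the properties of $M$, which is continuous, and odd and $1$-periodic in $\theta$.

**Lemma 7 (The phase function).** *Let $\sigma_j=1$ for $j\ge0$ and $\sigma_j=-1$ for $j<0$. For $0\le\theta<1$,*

$$M(w,\theta)=1-2\theta+\sum_{j\in\mathbb Z}\big[\varphi(w(j+\theta))-\sigma_j\big]. \tag{9}$$

*For $0\le\theta\le1/2$, the value $M(w,\theta)$ lies in $[0,1]$ and is nondecreasing in $w$. The function $\bar M$ is continuous and nondecreasing with values in $(0,1]$, and $\lambda_*>0$ and $w_\lambda$ are well defined.*

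**Proof of Lemma 7.** We use the classical formulas, valid for $\xi>0$,

$$\xi K_1(\xi)=\frac12\int_{\mathbb R}\frac{e^{-ip\xi}\,dp}{(1+p^2)^{3/2}}=\int_0^\infty e^{-r-\xi^2/(4r)}\,dr.$$

Both sides of (9) vanish at $\theta=0$. The derivative of the right side is $\sum_jw\varphi'(w(j+\theta))-2$. By Poisson summation and the first formula, this equals $\partial_\theta M$, which proves (9).

The second formula gives

$$M(w,\theta)=\int_0^\infty e^{-r}H\Big(\frac{\pi^2}{rw^2},\theta\Big)\,dr,\qquad H(a,\theta)=\frac2\pi\sum_{n\ge1}\frac{e^{-an^2}}n\sin(2\pi n\theta).$$

Here $2\pi^2\partial_aH=\partial_\theta\vartheta$, where by Jacobi's triple product

$$\vartheta=\sum_{n\in\mathbb Z}e^{-an^2}\cos(2\pi n\theta)=\prod_{n\ge1}(1-e^{-2an})\big(1+2e^{-a(2n-1)}\cos2\pi\theta+e^{-2a(2n-1)}\big).$$

The product decreases in $\theta\in[0,1/2]$. So for $0<\theta\le1/2$, the function $H(a,\theta)$ decreases from $1-2\theta$ to $0$ as $a$ runs over $(0,\infty)$. This gives the range and the monotonicity of $M$.

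Since $M(w,\cdot)$ is odd and not identically zero, its maximum is positive and is attained in $(0,1/2)$. Finally, $w^2/\bar M(w)\to\infty$ as $w\to\infty$, and also as $w\to0$ by the exponential decay of $K_1$. Hence $\lambda_*$ and $w_\lambda$ exist. ∎

A *path* is the piecewise linear interpolation $X(t)$ of $p_t/\lambda$, where $(p_t)$ is either a trajectory of the algorithm or a two-sided orbit of the limit system. Its slopes $u_t=v_t/\lambda$ satisfy

$$u_t-u_{t-1}=-\delta(\phi_t+\delta u_{t-1}),\qquad\phi_t=\varphi(\lambda X(t)/q_t). \tag{10}$$

The *crossing speed* at a zero of $X$ is the absolute value of the right derivative there. A *swing* is an interval $(\tau,\tau']$ between consecutive zeros.

**Lemma 8 (Length and progress of a swing).** *Consider a sequence of parameters with $\beta\to1$ and $\liminf\lambda>0$, and a sequence of paths with zeros $\tau_0$ whose crossing speeds tend to $c\in(0,\infty)$.*

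*(a) Eventually the next two zeros $\tau_1<\tau_2$ exist, and $\delta(\tau_i-\tau_{i-1})\to2c$ for $i=1,2$. At each of them, the two one-sided slopes have the same sign and tend to $c$ in absolute value. On two-sided orbits the same holds for the zero preceding $\tau_0$.*

*(b) The average of $\psi_t$ over the integers in $(\tau_0,\tau_1]$ is at most $(1+o(1))\frac{\log(1/\delta)}{\rho c^2}+O(\delta)$. For the limit system it is at least $(1-o(1))\frac{\log(1/\delta)}{\rho c^2}$.*

*(c) With $w=\lambda c/q_{\lceil\tau_1\rceil}$,*
$$\tau_2-2\tau_1+\tau_0=2M(w,\tau_1)-\tfrac43c^2+o(1).$$

The sequence in this statement is arbitrary. The conclusions therefore hold uniformly over paths and zeros when $\lambda$ is bounded below and the crossing speed stays in a compact subset of $(0,\infty)$.

**Proof of Lemma 8.** (a) Let $\chi(r)=\delta X(\tau_0+r/\delta)$. By (10), on bounded intervals $\chi'$ is bounded and changes by at most $\delta+O(\delta^2)$ at points spaced $\delta$ apart. By the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $\chi$ and $\chi'$ converge locally uniformly to a $C^1$ function $\chi_\infty$ and its derivative.

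Where $\chi_\infty\ne0$ we have $|\lambda X/q_t|\to\infty$, so $\chi_\infty''=-\operatorname{sgn}\chi_\infty$ there. Thus $\chi_\infty$ consists of translates of the arcs $\pm r(c-r/2)$, $0\le r\le2c$, with alternating signs. Its zeros are simple, and (a) follows.

The same argument applies at a base point that is not a zero, provided $(\chi(0),\chi'(0))$ has a finite nonzero limit. The limiting arcs then have

$$c^2=\chi_\infty'(0)^2+2|\chi_\infty(0)|. \tag{11}$$

Let $d(t)$ be the distance from $t\in[\tau_0,\tau_2]$ to $\{\tau_0,\tau_1,\tau_2\}$. The convergence of $\chi$ and $\chi'$ gives a constant $c'>0$ with

$$|X(t)|\ge c'd(t),\qquad\text{and}\qquad|X(t)|=(c+o(1))\,d(t)\ \text{ when }d(t)=o(1/\delta). \tag{12}$$

(b) Put $R=\log(1/\delta)$. For $R\le d(t)\le1/(R\delta)$, (12) gives $\psi_t=(1+o(1))q_t/(\lambda c\,d(t))$. These terms sum to $(2+o(1))R/(\lambda c)$ when $q_t\equiv1$, and to at most that in general. The other terms with $d(t)\ge1$ contribute $O(\lambda^{-1}\log R)$, and those with $d(t)<1$ contribute $O(1)$. Divide by the number of terms, $(2c+o(1))/\delta$, and use $\delta/\lambda=1/\rho$.

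(c) By symmetry, assume that $X$ crosses upward at $\tau_1$. Let $\Lambda$ be the continuous function that vanishes outside $(\tau_0,\tau_2)$, equals $1$ at $\tau_1$, and is affine on both swings. Since $X$ vanishes at all three points, $\int\Lambda'X'=0$. Integrating by parts gives $\sum_t\Lambda(t)(u_t-u_{t-1})=0$. By (10) and the limit found in (a),

$$\sum_t\Lambda(t)\phi_t=-\delta\sum_t\Lambda(t)u_{t-1}\longrightarrow-2\int_0^{2c}\Big(1-\frac r{2c}\Big)(c-r)\,dr=-\frac23c^2. \tag{13}$$

We now evaluate the left side a second way. Write $t=\lceil\tau_1\rceil+j$ and $\theta=\lceil\tau_1\rceil-\tau_1$. Summing two arithmetic progressions gives

$$\sum_t\Lambda(t)\sigma_j=\tfrac12(\tau_2-2\tau_1+\tau_0)+1-2\theta+O(\delta).$$

It remains to sum $\Lambda(t)(\phi_t-\sigma_j)$. By (12), $|\phi_t-\sigma_j|=O(\min\{1,d(t)^{-2}\})$. Points whose nearest zero is $\tau_0$ or $\tau_2$ have $\Lambda(t)=O(\delta\,d(t))$, so they contribute $O(\delta R)$ in total. The remaining points with $|j|>n$ contribute $O(1/n)$.

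For fixed $j$ we have $\Lambda(t)\to1$. Also $q_t/q_{\lceil\tau_1\rceil}\to1$: on a trajectory of the algorithm, $\tau_1\to\infty$, $q_t$ increases and $q_t/t$ decreases. By (12), $\lambda X(t)/q_t=(1+o(1))\,w(j+\theta)$. Since $|p\varphi'(p)|\le1$, it follows that $\phi_t=\varphi(w(j+\theta))+o(1)$, even if $w$ is unbounded. Now (9) gives

$$\sum_t\Lambda(t)\phi_t=\tfrac12(\tau_2-2\tau_1+\tau_0)+M(w,\theta)+o(1).$$

Compare with (13) and use $M(w,\theta)=-M(w,\tau_1)$. ∎

### B.5. Long-run flat progress at large momentum

Applying Lemma 8(c) to the longest swing bounds the size of every oscillation. This in turn bounds the flat speed from below.

**Proposition 9 (Sharp lower bound on the flat speed).** *Consider a sequence of oscillating laws with $\beta\to1$ and $\lambda\to\bar\lambda\in[0,\infty]$. Then $\bar\lambda\ge\lambda_*$, and*

$$\liminf\frac{\rho s}{\log(1/\varepsilon)}\ge\frac1{3\bar M(w_{\bar\lambda})}\ge\frac13,$$

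*where $\bar M(w_\infty)$ is read as $1$.*

**Proof of Proposition 9.** By (4), we may pass to a subsequence that realizes the lower limit and along which $W/\lambda\to U\in[0,2]$. If $\bar\lambda<\infty$, then $\alpha=\lambda\delta\to0$. By Lemma 6, eventually $W>1$ or $\lambda^2(W+\sqrt\alpha)\ge c_0$, which forces $\bar\lambda>0$ and $U>0$. Thus $\liminf\lambda>0$ in every case, and Lemma 8 applies.

*Step 1: the size of the oscillation.* We show that $\bar\lambda\ge\lambda_*$ and

$$U^2\le\tfrac32\bar M(w_{\bar\lambda}). \tag{14}$$

If $U=0$, then $\bar\lambda=\infty$ and there is nothing to prove. So let $U>0$. By (4), $\delta|X|=|p|/\rho$ is bounded on the supports. Applying (11) at a point where $|v|=W$ gives, along a subsequence, zeros whose crossing speeds tend to some $c\ge U$. All slopes are at most $W/\lambda$, so $c=U$.

Consider all zeros with crossing speed at least $U/2$ on orbits in the support. By Lemma 8(a), the swing that starts at such a zero has length $(2\cdot\text{speed}+o(1))/\delta$, uniformly. Choose one of these swings, $(\tau_1,\tau_2]$, whose length is within $\delta$ of their supremum. The crossing speed at $\tau_1$ must tend to $U$. So does the speed at the preceding zero $\tau_0$, and hence $(\tau_0,\tau_1]$ is also among the swings considered.

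It follows that $\tau_2-2\tau_1+\tau_0\ge-\delta$. Lemma 8(c) now gives $\frac23U^2\le\bar M(\lambda U)+o(1)$. If $\bar\lambda=\infty$, then (14) follows from $\bar M\le1$. Otherwise $w=\bar\lambda U>0$ satisfies $2w^2\le3\bar\lambda^2\bar M(w)$. This implies $\bar\lambda\ge\lambda_*$ and $w\le w_{\bar\lambda}$, and (14) follows by monotonicity.

*Step 2: progress on each swing.* By (2), $\mathbb E\phi_t=0$, while $\Phi>0$. Almost every orbit therefore changes sign infinitely often. Its zeros are isolated, since $p_t=p_{t+1}=0$ only on the zero orbit, so it splits into swings.

Fix $\gamma>0$ and put $R=\log(1/\delta)$. Take a swing containing $k$ integers, and assume by symmetry that $X\ge0$ on it. There are three cases.

- *The initial crossing speed is at least $\gamma$.* By Lemma 8(b), the average of $\psi_t$ is at least $(1-o(1))R/(\rho\max\{U,\gamma\}^2)$.

- *The initial crossing speed is less than $\gamma$, and $k\le8/\delta$.* Since $u_t\le\beta u_{t-1}$ on the swing, all its slopes are at most $\gamma$. At its $j$th integer we thus have $\psi_t\ge1/(1+\lambda\gamma j)$. The average of these bounds over $j\le k$ decreases in $k$, so it is at least $(1-o(1))R/(8\gamma\rho)$.

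- *The length satisfies $k>8/\delta$.* The sum $\alpha\sum\phi_t$ is a difference of two values of $\zeta$, so it is at most $4\lambda$ by (4). Hence $\sum\phi_t\le4/\delta<k/2$. As $\psi_t\ge1-\phi_t$, the average of $\psi_t$ is at least $1/2$, whereas $R/\rho=\delta R/\lambda\to0$.

By the ergodic theorem,

$$\liminf\frac{\rho s}R\ge\min\Big\{\frac1{\max\{U,\gamma\}^2},\ \frac1{8\gamma}\Big\}.$$

Let $\gamma\to0$, and use (14) and $\log(1/\varepsilon)=2R$. ∎

### B.6. Slow trajectories from zero momentum

For the matching upper bounds, we must reach the long swings from $m_0=0$. The first construction works at every $\lambda>\lambda_*$.

**Proposition 10 (Persistent swings above the threshold).** *Fix $\lambda,w>0$ with $2w^2<3\lambda^2\bar M(w)$, and let $\rho=\lambda/\sqrt{1-\beta}$. Then*

$$\limsup_{\beta\to1}\frac{\rho\,S(\rho,\beta)}{\log(1/\varepsilon)}\le\frac{\lambda^2}{2w^2}.$$

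**Proof of Proposition 10.** We choose $z_0$ so that the zeros of the path stay close to an arithmetic progression. Put $c=w/\lambda$ and $k=\lfloor2c/\delta\rfloor$. Choose $\theta^*\in(0,1/2)$ with $M(w,\theta^*)=\bar M(w)>\frac23c^2$, and let $I=[-1/2,\theta^*]$.

Every trajectory has a zero at $\tau_0=0$, with slope $u_0=\varepsilon z_0/\lambda$. Let $u_0$ range over $[c/2,2c]$. Denote the successive zeros by $\tau_n$, and set $\theta_n=\tau_n-nk$.

Suppose that $\theta_0,\dots,\theta_n\in I$ with $n\ge1$. We claim that the crossing speeds at $\tau_0,\dots,\tau_n$ are $c+o(1)$, uniformly in $n$ and $u_0$. Indeed, assume inductively that the speed at $\tau_{j-1}$ lies in $[c/2,2c]$. Since $|\tau_j-\tau_{j-1}-k|\le1$, Lemma 8(a) forces the speeds at both $\tau_{j-1}$ and $\tau_j$ to be $c+o(1)$. This error does not accumulate, because it is derived afresh from the length of each swing.

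In particular $\tau_{n+1}$ exists, and Lemma 8(c) gives, uniformly,

$$\theta_{n+1}-\theta_n=\theta_n-\theta_{n-1}+2M\big(w/q_{\lceil\tau_n\rceil},\theta_n\big)-\tfrac43c^2+o(1).$$

Take $\beta$ close to $1$. If $\theta_n=\theta^*$, then $\theta_n\ge\theta_{n-1}$, and the monotonicity in Lemma 7 gives $\theta_{n+1}>\theta^*$. If $\theta_n=-1/2$, then $\theta_n\le\theta_{n-1}$ and the $M$ term vanishes, so $\theta_{n+1}<-1/2$. A sequence that touches an endpoint of $I$ therefore leaves through that endpoint at the next index.

Let $\mathcal A_+$ and $\mathcal A_-$ be the sets of $u_0$ for which $(\theta_n)$ first leaves $I$ upward and downward, respectively. Up to the first exit all zeros are transversal, so they depend continuously on $u_0$. Before the exit, only the last term can be an endpoint of $I$, and then it is the endpoint on the side of the exit. Hence both sets are open in $[c/2,2c]$.

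The two sets are disjoint, and Lemma 8(a) gives $c/2\in\mathcal A_-$ and $2c\in\mathcal A_+$. By connectedness, some $u_0$ belongs to neither. On its trajectory all crossing speeds are $c+o(1)$. Lemma 8(b) bounds the average of $\psi_t$ on every swing by $(1+o(1))\log(1/\varepsilon)/(2\rho c^2)$, since the $O(\delta)$ term is negligible for fixed $\lambda$. ∎

The second construction keeps $\beta$ fixed, takes $\rho$ large, and produces an interval of slow starting points. For an integer $k\ge1$, define

$$P_j=\frac k2-j+\frac1\varepsilon-\frac{2\beta^j}{\varepsilon(1+\beta^k)}\quad(0\le j\le k).$$

**Proposition 11 (Intervals of slow starting points).** *Suppose that $P_k>0$. Then $P_j\ge P_k$ for $1\le j\le k$. Fix $0<\gamma<P_k/4$. For all large $\rho$, every trajectory with $|z_0/\rho-k/2|\le\gamma$ satisfies*

$$\limsup_{N\to\infty}\frac{y_N-y_0}{\eta N}\le\frac1{\rho k}\sum_{j=1}^k\frac1{P_j-3\gamma}.$$

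*Consequently,*
$$\Gamma(\beta)\le g_k(\beta):=\frac1{2k}\sum_{j=1}^k\frac1{P_j}.$$

**Proof of Proposition 11.** We first describe a cycle of the system in which $\phi_t$ is replaced by a sign. Put $Z_j=k/2-j$ and $\ell=-\frac12\log\beta$. Direct substitution gives

$$P_{j+1}=\beta P_j+\varepsilon Z_j,\qquad P_k=-P_0=\frac{\tanh(k\ell)}\varepsilon-\frac k2.$$

Since $\tanh\ell=\varepsilon/(1+\beta)$, the inequality $P_1\ge P_k$ is equivalent to $\tanh(k\ell)\le k\tanh\ell$, which is true. As $P_j$ is concave in $j$, it follows that $P_j\ge P_k$ for $1\le j\le k$. Extend both sequences by $P_{t+k}=-P_t$ and $Z_{t+k}=-Z_t$. Then $P_{t+1}=\beta P_t+\varepsilon Z_t$ and $Z_t=Z_{t-1}-\operatorname{sgn}P_t$ for all $t$.

The deviations $a_t=z_t/\rho-Z_t$ and $e_t=p_t/\rho-P_t$ satisfy

$$|a_0|\le\gamma,\qquad e_0=P_k,\qquad e_{t+1}=\beta e_t+\varepsilon a_t,\qquad a_t-a_{t-1}=\operatorname{sgn}P_t-\phi_t.$$

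Suppose there is a first time $T$ with $|a_T|>3\gamma$. For $1\le t\le T$,

$$|e_t|\le\beta^tP_k+3\gamma(1-\beta^t)\le(1-\varepsilon/4)P_k.$$

So $p_t$ has the sign of $P_t$, and $|p_t|\ge\rho\varepsilon P_k/4$. With implied constants depending only on $\beta$, $k$ and $\gamma$,

$$a_t-a_{t-1}=\frac{q_t^2\operatorname{sgn}P_t}{2\rho^2(P_t+e_t)^2}+O(\rho^{-4}).$$

As $\rho\to\infty$, this shows that $T\to\infty$, that $|a_T|\to3\gamma$, and that $e_t-a_t=O(\beta^t+\rho^{-2})$. Summing the last $2k$ increments gives

$$\rho^2(a_T-a_{T-2k})=\frac12\sum_{j=1}^k\Big[\frac1{(P_j+a_T)^2}-\frac1{(P_j-a_T)^2}\Big]+o(1).$$

The sum is bounded away from zero and has the sign opposite to $a_T$. For large $\rho$ we obtain $|a_{T-2k}|>|a_T|$, contradicting the choice of $T$.

Thus $|a_t|\le3\gamma$ for all $t$, and $\limsup|e_t|\le3\gamma$. The speed bound follows from $\psi_t\le1/|p_t|$. Letting $\rho\to\infty$ and then $\gamma\to0$ gives $\Gamma(\beta)\le g_k(\beta)$. ∎

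### B.7. Proof of the main theorem

**Proof of Theorem 1.** (i) The lower bounds follow from Lemma 2 and Propositions 4 and 5. For $k=1$ we have $P_1=\varepsilon/(2(1+\beta))$. For $k=2$ we have $P_1=\varepsilon/(1+\beta^2)$ and $P_2=\beta P_1$. Proposition 11 applies in both cases, with

$$g_1(\beta)=\frac{1+\beta}{1-\beta},\qquad g_2(\beta)=\frac{1+\beta^2}{4\beta}\cdot\frac{1+\beta}{1-\beta}.$$

We have $g_2<g_1$ exactly when $\beta>2-\sqrt3$.

(ii) Suppose that $\liminf\Gamma(\beta)/\log(1/\varepsilon)<1/6$. Lemma 2 then supplies oscillating laws with $\beta\to1$ and $\limsup\rho s/\log(1/\varepsilon)<1/3$. A subsequence along which $\lambda$ converges in $[0,\infty]$ contradicts Proposition 9.

For the upper bound, fix $\nu\in(0,6)$ and take $k=\lfloor\sqrt{\nu/\varepsilon}\rfloor$. Expanding $\tanh(k\ell)$ with $\ell=\varepsilon/2+\varepsilon^2/4+O(\varepsilon^3)$ gives

$$P_k=\frac{k\varepsilon}4\Big(1-\frac\nu6+o(1)\Big)>0.$$

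The second differences of $P_j$ equal $-2\varepsilon\beta^{j-1}/(1+\beta^k)=-(1+o(1))\varepsilon$, uniformly in $j$. Together with $P_1\ge P_k$, this yields

$$P_j\ge P_k+(1-o(1))\,\frac\varepsilon2\,(j-1)(k-j)\qquad(1\le j\le k).$$

Summing the reciprocals,

$$g_k(\beta)\le(1+o(1))\frac{2\log k}{k^2\varepsilon}+O(1)=\Big(\frac1\nu+o(1)\Big)\log\frac1\varepsilon.$$

Apply Proposition 11 and let $\nu\uparrow6$.

(iii) By Proposition 9, no oscillating law exists in the stated range once $\beta$ is close to $1$. In that range we also have $\rho<\rho^\star$. Lemma 2 gives both claims.

(iv) For $\lambda_*\le\lambda'<\lambda$, the value $w=w_{\lambda'}$ satisfies the hypothesis of Proposition 10. Combining this with Lemma 2 and Proposition 9,

$$\frac{\lambda^2}{2w_\lambda^2}=\frac1{3\bar M(w_\lambda)}\le\liminf_{\beta\to1}\frac{\rho S}{\log(1/\varepsilon)}\le\limsup_{\beta\to1}\frac{\rho S}{\log(1/\varepsilon)}\le\frac{\lambda^2}{2w_{\lambda'}^2}.$$

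This proves the order of magnitude. The function $\lambda\mapsto w_\lambda$ is nondecreasing, so it is continuous outside a countable set. At a continuity point, letting $\lambda'\uparrow\lambda$ gives the stated limit. ∎

**Remark 12 (Which starting points are slow).** The lower bounds in Theorem 1 hold for every $z_0$. The upper bounds in (i) and (ii) come from intervals of $z_0$, which contain points outside $\mathcal E_\rho$. The values of $\Gamma$ found there are therefore also optimal in the comparison (1). The slow starting point in (iv) comes from a connectedness argument, and we do not claim that such points have positive measure.
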